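# A tangent law for testing a growing, sublinear rank in the Gaussian matrix model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p\times n$ matrix, $p\ge n$, is observed in Gaussian white noise of known variance. Measuring singular values in units of the spectral (BBP) threshold, we ask how large $k+q$ of them must be before one can certify that the rank exceeds $k$. When $k\to\infty$ and $k+q=o(n)$, the minimax answer is asymptotically
$$\tan\Big(\frac\pi4\cdot\frac{\operatorname{arsinh}\sqrt{k/q}}{\operatorname{arsinh}\sqrt k}\Big),$$
whatever the aspect ratio. For $q=k^\beta$ with $0\le\beta<1$, this tends to $\tan(\pi(1-\beta)/4)$. We prove a lower bound for all tests and, for each prescribed accuracy, build one rank estimator that matches it for all such $k$ and $q$. The exact Frobenius separation distance and the minimax exponent for counting weak spikes follow. Finally, for square matrices with $k$ a small fraction of $n$ and $q\le k$, infimum tests calibrated under pure noise are powerless almost up to the spectral threshold.

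## 1 Introduction

Low-rank methods presuppose that the signal has few components, and the number of components is often itself the quantity of interest. It is usually found by counting the singular values that stand out from the noise. This count misses the components that are weaker than a critical strength.

For sparse vectors, Carpentier and Verzelen [9] derived the minimax rates for testing that a Gaussian mean has at most $k$ nonzero entries. They found that, for large $k$, entries can be counted well below the noise level. Merging their tests gave a lower confidence bound on the sparsity, with a guarantee on the size of the entries it misses. They proposed this as a general method and listed rank estimation first among its further targets. Their known-variance rates are already optimal, so we ask how far the method can be pushed in that direction.

We work in the Gaussian matrix model
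$$Y=\Theta+W\in\mathbb R^{p\times n},\qquad p\ge n,$$
where the entries of $W$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma$ is known. Let $s_1\ge\dots\ge s_n$ be the singular values of $\Theta$. For a signal of fixed rank, a singular value creates an outlier when it exceeds $\sigma(np)^{1/4}$ [2, 3]. **Throughout, we rescale so that $\sigma(np)^{1/4}=1$.**

### 1.1 Rank testing and separation distances

Let $\mathbb B[k]$ be the set of matrices of rank at most $k$. The risk of a test $\Phi$ of $\mathbb B[k]$ against a set $\mathcal H$ is
$$\sup_{\Theta\in\mathbb B[k]}\mathbb P_\Theta[\Phi=1]+\sup_{\Theta\in\mathcal H}\mathbb P_\Theta[\Phi=0].$$
Fix $\gamma\in(0,1)$. Following [9], we measure separation in two ways.

First, $a^*_\gamma[k,q]$ is the infimum of the $a>0$ for which some test has risk at most $\gamma$ against $\{s_{k+q}\ge a\}$.

Second, for $r\in[1,\infty)$, the Schatten distance from $\Theta$ to the null is $d_r(\Theta,\mathbb B[k])=(\sum_{i>k}s_i^r)^{1/r}$. The minimax separation distance $\rho^*_{\gamma,r}[k,\Delta]$ is the infimum of the $\rho>0$ for which some test has risk at most $\gamma$ against
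$$\{\Theta\in\mathbb B[k+\Delta]:\ d_r(\Theta,\mathbb B[k])\ge\rho\}.$$

Both quantities are governed by the following functions of $k\geq1$ and of the real variable $q\ge1$:
$$\vartheta_{k,q}=\frac\pi4\cdot\frac{\operatorname{arsinh}\sqrt{k/q}}{\operatorname{arsinh}\sqrt k},\qquad \psi_{k,q}=\tan\vartheta_{k,q},\qquad \Psi_r[k,\Delta]=\max_{1\le q\le\Delta}q^{1/r}\psi_{k,q}.$$

### 1.2 Our contribution

(i) If $k\to\infty$ and $k+q=o(n)$, then $a^*_\gamma[k,q]\sim\psi_{k,q}$. If $k\to\infty$ and $k=o(n)$, then $\rho^*_{\gamma,r}[k,\Delta]\sim\Psi_r[k,\Delta]$, for all $\Delta$ when $r\ge2$ and for $\Delta=o(n)$ when $r<2$.

(ii) For each prescribed accuracy, one estimator attains all these boundaries. It is a valid lower confidence bound on the rank of every $\Theta$.

(iii) For $p=n$ and $k$ proportional to $n$, we prove a lower bound for all infimum tests calibrated under pure noise. When $q=k$ and $k/n$ is a small constant, they need singular values larger than necessary by a factor at least of order $\log k$.

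### 1.3 Related literature

**Signal detection.** For $k=0$, the Frobenius separation distance is of order one in our units; see [21], and [8] for trace regression. The outlier transition is described in [2, 3], and for perturbations of growing rank in [14]. Below the threshold, a bounded number of spikes cannot be detected consistently, although the bulk of the spectrum gives nontrivial power [18, 19]. Jung, Chung and Lee [15] use the bulk to test and estimate a fixed rank when all spikes share a known strength. In our problem the strengths are unknown and unequal.

**Composite testing and functional estimation.** Carpentier and Nickl [8] leave open the optimal nuclear-norm separation for a composite rank hypothesis in trace regression. We treat the fully observed counterpart. The closest work in our model is that of Thépaut and Verzelen [21]. They obtain minimax rates, with logarithmic gains, for estimating the singular values and their Schatten norms. Their lower bounds are the nearest antecedents of Theorem 1, but they do not give exact constants. Comparing priors through their moments goes back to [16, 7] and is also used in [9].

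**Spectrum estimation.** Our estimator inverts the equation of Dozier and Silverstein [11] by a convex program, in the spirit of El Karoui [12]. We use standard Gaussian resolvent calculus [20] and a band reduction as in [5]. The extremal function $\cos\sqrt{x^2-a^2}$ and interpolation series at equispaced nodes are classical for entire functions; see [6] for background. We transfer both to the unit disc, which produces the tangent.

### 1.4 Further description of our results

Table 1 shows how the boundary descends from the spectral threshold as $q$ grows.

**Table 1.** Equivalents of $a^*_\gamma[k,q]$ when $k\to\infty$ and $k+q=o(n)$.

| $q$ | $a^*_\gamma[k,q]\sim$ |
|---|---|
| $q=k^{o(1)}$ | $1$ |
| $q=k^{\beta+o(1)}$, $0<\beta<1$ | $\tan(\pi(1-\beta)/4)$ |
| $q=k^{1-o(1)}$, $q=o(k)$ | $\frac\pi4\log(k/q)/\log k$ |
| $q\sim ck$ | $\frac\pi2\operatorname{arsinh}(c^{-1/2})/\log k$ |
| $q/k\to\infty$ | $\frac\pi2\sqrt{k/q}/\log k$ |

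Against alternatives of unrestricted rank, the Frobenius separation distance is equivalent to
$$\frac\pi2\cdot\frac{\sqrt k}{\log k}\qquad(k\to\infty,\ k=o(n)).$$
In the vector model, the size of the null does not affect the rate as long as $k\le\sqrt n$ [9]. That feature does not extend to the rank: here the null has a cost as soon as $k$ diverges.

Inverting the second row gives a result on counting. Up to $k$ spikes of unknown strengths at least $a\in(0,1)$ can be counted with error $k^{1-\frac4\pi\arctan a+o(1)}$, and this exponent is minimax.

### 1.5 Notation and organization of the paper

Put $\tau=\sqrt{n/p}\in(0,1]$, so that $n\sigma^2=\tau$ and $p\sigma^2=1/\tau$. We write $L=2\operatorname{arsinh}\sqrt k$, which satisfies $4k\le e^L\le6k$. The set $\mathbb G[k,a]$ consists of the matrices in $\mathbb B[k]$ whose nonzero singular values are all at least $a$. The operator norm is $\|\cdot\|$, and $\delta_x$ is the Dirac mass at $x$. Constants never depend on $n$, $p$ or $\Theta$.

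Section 2 treats testing, Section 3 estimation and Section 4 infimum tests. The proofs are in the Appendix.

## 2 Rank testing with known variance

### 2.1 Minimax lower bound

**Theorem 1.** *Let $0<\varepsilon\le1/10$, and let $k,q\ge1$ be integers with $k+q\le\varepsilon n$. Put $a=(1-5\varepsilon)\psi_{k,q}$. Every test $\Phi$ satisfies*
$$\sup_{\Theta\in\mathbb G[k,a]}\mathbb P_\Theta[\Phi=1]+\sup_{\substack{\Theta\in\mathbb G[k+q,a]\\ \operatorname{rank}\Theta=k+q}}\mathbb P_\Theta[\Phi=0]\ \ge\ 1-4\varepsilon^{-2}k^{-\varepsilon}.$$

Thus the risk tends to one below the boundary, even if the null is known to have a spectral gap.

A spike of squared strength $x$ enters the likelihood through a power series that is controlled for $|x|<1$. Two priors on $x$ are therefore hard to distinguish if they nearly agree on bounded analytic functions on the unit disc. We construct explicit priors of this kind, for which all moments are close.

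### 2.2 Minimax upper bound

We use two statistics, one for each side of the spectral threshold. Fix $\varepsilon\in(0,1/10]$ and $\alpha\in(0,1)$, and put $R=1+\varepsilon$.

#### 2.2.1 Counting the outliers

Define
$$\widehat k_O=\#\{i:\ s_i(Y)^2>\tau+1/\tau+2+\varepsilon^2/4\}.$$

**Proposition 1.** *There are $\kappa,c>0$, depending only on $\varepsilon$, such that for every $\Theta$, with probability at least $1-c^{-1}e^{-cn}$,*
$$\lfloor\kappa n\rfloor\wedge\#\{i:s_i^2\ge R\}\ \le\ \widehat k_O\ \le\ \operatorname{rank}\Theta .$$

This is the supercritical half of the outlier transition, in a form that assumes nothing about the rest of the spectrum.

#### 2.2.2 Counting the spikes hidden in the bulk

For a finite positive measure $\nu$ on $[0,\infty]$, let
$$m_\nu(w)=\int\frac{x}{w-x}\,\nu(dx),$$
where the integrand equals $-1$ at $x=\infty$. The rank of $\Theta$ is the mass of $\nu_\Theta=\sum_{s_i>0}\delta_{s_i^2}$. For $|v|>1$ with $\operatorname{Im}v>0$, define
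$$z=v+\frac1v+\tau+\frac1\tau,\qquad g=\frac1n\operatorname{tr}(z-Y^\top Y)^{-1},$$
$$b_1=1-\tau g,\qquad b_2=zb_1+\tau-\frac1\tau,\qquad \widehat w(v)=b_1b_2,\qquad \widehat m(v)=n(gb_2-1).\tag{1}$$
We shall see that $\widehat m(v)$ estimates $m_{\nu_\Theta}(\widehat w(v))$ with bounded error. Set
$$\delta=\tfrac12e^{-1/\varepsilon},\qquad\Gamma=\{Re^{\mathrm i\phi}:\sin\phi\ge\delta\},\qquad K=\{v:\operatorname{dist}(v,\Gamma)\le\delta/2\}.$$
Given $u\ge1$, let $\widehat k_B$ be the smallest mass of a measure $\nu$ such that
$$|m_\nu(\widehat w(v))-\widehat m(v)|\le u\quad\text{for all }v\in K\text{ with }\widehat w(v)\in\Gamma.\tag{2}$$
The minimum is attained by weak compactness. We set $\widehat k_B=\infty$ if (2) is infeasible or if $\Gamma\not\subset\widehat w(K)$.

**Proposition 2.** *There are $\kappa>0$, depending on $\varepsilon$, and $u,C$, depending on $(\varepsilon,\alpha)$, with the following property. For $n\ge C$ and every $\Theta$, with probability at least $1-\alpha/2$:*

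*(a) if $\operatorname{rank}\Theta\le\kappa n$, then $\widehat k_B\le\operatorname{rank}\Theta$;*

*(b) for all $k\ge\widehat k_B\vee C$ and $0<a\le\sqrt R$ such that $Q:=\sum_i(1\wedge s_i^2/a^2)-k\ge1$, we have $a\le(1+11\varepsilon)\psi_{k,Q}$.*

### 2.3 Combination of the statistics

Let $\kappa$ be the smaller of the constants in the two propositions, and define
$$k_{\max}=\lfloor\kappa n\rfloor,\qquad\widehat k=\big(\widehat k_O\vee\lceil\widehat k_B\rceil\big)\wedge k_{\max}.$$
We reject $\mathbb B[k]$ when $\widehat k>k$.

**Theorem 2.** *There is $C=C(\varepsilon,\alpha)$ such that, for $p\ge n\ge C$ and every $\Theta$, the following holds with probability at least $1-\alpha$. First, $\widehat k\le\operatorname{rank}\Theta$. Second, for every integer $k$ with $\widehat k\vee C\le k<k_{\max}$,*
$$s_{k+q}\le(1+11\varepsilon)\,\psi_{k,q}\qquad\text{for }q=1,\dots,n-k,\tag{3}$$
*and, for all $r\ge1$ and $\Delta\ge1$ such that $\Theta\in\mathbb B[k+\Delta]$,*
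$$d_r(\Theta,\mathbb B[k])\le(1+11\varepsilon)\,\Psi_r[k,\Delta].\tag{4}$$

**Corollary 1.** *Fix $\gamma\in(0,1)$ and $r\in[1,\infty)$. Let $k\to\infty$ with $k=o(n)$, and let $p\ge n$ be arbitrary.*

*(i) If $q=o(n)$, then $a^*_\gamma[k,q]\sim\psi_{k,q}$.*

*(ii) Let $1\le\Delta\le n-k$, with $\Delta=o(n)$ if $r<2$. Then $\rho^*_{\gamma,r}[k,\Delta]\sim\Psi_r[k,\Delta]$.*

For $r\le2$ and large $k$, the maximum defining $\Psi_r$ is attained at $q=\Delta$. In particular, the Frobenius separation distance is equivalent to $\sqrt\Delta\,\psi_{k,\Delta}$.

## 3 Rank estimation

The estimator $\widehat k$ does not depend on $k$, $q$, $\Delta$ or $r$. When $C\le\widehat k<k_{\max}$, taking $k=\widehat k$ in (3) gives an observable bound on every singular value that it misses. This is the type of certificate introduced in [9], now with an optimal constant. Testing all the ranks at once therefore costs nothing to first order.

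We next express the result as an estimation error.

**Corollary 2.** *Fix $a\in(0,1)$ and put $\beta(a)=1-\frac4\pi\arctan a$. Let $k\to\infty$ with $k=o(n)$.*

*(i) If $\beta>\beta(a)$ and $\varepsilon$ is small enough, then eventually*
$$\inf_{\Theta\in\mathbb G[k,a]}\mathbb P_\Theta\big[\operatorname{rank}\Theta-k^\beta\le\widehat k\le\operatorname{rank}\Theta\big]\ge1-\alpha .$$

*(ii) If $\beta<\beta(a)$, then every estimator $\widetilde k$, which may depend on $a$ and $k$, satisfies*
$$\sup_{\Theta\in\mathbb G[k,a]}\mathbb P_\Theta\big[|\widetilde k-\operatorname{rank}\Theta|\ge k^\beta\big]\ge\tfrac12-o(1).$$

For example, the error $k^{1/2+o(1)}$ corresponds to spikes at $\sqrt2-1$ times the spectral threshold. The exponent $\beta(a)$ is the harmonic measure, seen from the origin, of the slit $[a^2,1]$ in the unit disc. The disc comes from the likelihood, and the slit carries the subcritical spikes.

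## 4 Limits of infimum tests

A generic approach to composite hypotheses, discussed in [9], starts from a statistic $S$ and a threshold $t$ with $\mathbb P[S(W)\le t]\ge1-\alpha$. It rejects when
$$\inf_{U\in\mathbb B[k]}S(Y-U)>t.$$
We call this an infimum test of level $\alpha$ calibrated under pure noise. The statistic $S$ is arbitrary.

**Theorem 3.** *Let $p=n\to\infty$, $k/n\to\kappa_0>0$ and $(k+q)/n\to\kappa_1<1$. Fix $a>0$ with*
$$a^2<(1-\kappa_1)\sin\Big(\frac\pi2\wedge\frac{\pi\kappa_0}{\kappa_1}\Big).$$
*For any sequence of such tests, there are matrices with exactly $k+q$ nonzero singular values, all equal to $a$, at which the rejection probability is at most $\alpha+o(1)$.*

When $q\le k$, the condition reduces to $a^2<1-\kappa_1$. Take $q=k$ and $\kappa_0$ small enough for Theorem 2 to apply. Then infimum tests miss spikes of any fixed strength below $\sqrt{1-2\kappa_0}$, whereas $\widehat k$ detects spikes of strength $O(1/\log k)$.

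## 5 Discussion

We have not determined the exact boundary when $k$ is bounded or proportional to $n$. For $q$ proportional to $n$, the bound (3) remains valid, but we have no matching lower bound. Unknown variance and non-Gaussian noise are not treated.

The constants in Theorem 2 grow quickly as $\varepsilon$ decreases. The estimator shows that the boundary is attainable, and it would need a finer calibration to be used in practice.

# Appendix

## A Elementary properties of the boundary

**Lemma 1.**

*(i) If $\vartheta,\vartheta'\in(0,\pi/4]$, $\lambda\ge1$ and $\vartheta'\le\lambda\vartheta$, then $\tan\vartheta'\le\lambda^2\tan\vartheta$.*

*(ii) If $0\le a<1$ and $T\ge24/(1-a^2)$, then $\phi\mapsto\sinh^2(T\phi/2)(\cot^2\phi-a^2)$ is nondecreasing on $(0,\pi/4]$.*

*(iii) $\psi_{k,q}$ is decreasing in $q$ and nondecreasing in $k$. For large $k$, $q\psi_{k,q}^2$ is nondecreasing in $q$. As $k\to\infty$, $\psi_{k,\lceil q\rceil}/\psi_{k,q}\to1$ uniformly in $q\ge1$.*

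*Proof.* (i) The derivative of $\log\tan\vartheta$ with respect to $\log\vartheta$ is $2\vartheta/\sin2\vartheta\le2$.

(ii) With $t=\tan\phi\in[\phi,4\phi/\pi]$, half the logarithmic derivative is
$$\frac T2\coth\frac{T\phi}2-\frac1t-\frac{(1+a^2)t}{1-a^2t^2}\ \ge\ \frac T2\coth\frac{T\phi}2-\frac1\phi-\frac{3\phi}{1-a^2}.$$
The function $\coth s-1/s$ is increasing and concave, vanishes at $0$ and exceeds $1/4$ at $1$. It is therefore at least $(s\wedge1)/4$. So the right side is at least $T\phi/8-3\phi/(1-a^2)\ge0$.

(iii) Monotonicity in $q$ is clear. For $t=\operatorname{arsinh}\sqrt x$, we have $d\log t/d\log x=\tanh(t)/(2t)$, which decreases in $x$. This gives monotonicity in $k$.

With $T=4L/\pi$, we have $k/(q\psi_{k,q}^2)=\sinh^2(T\vartheta_{k,q}/2)\cot^2\vartheta_{k,q}$. Hence (ii) with $a=0$ gives the monotonicity of $q\psi_{k,q}^2$.

Finally, $|\partial\log\psi_{k,q}/\partial\log q|\le1\wedge(\operatorname{arsinh}\sqrt{k/q})^{-1}$. If $q\le\sqrt k$, this bound tends to zero on $[q,\lceil q\rceil]\subset[q,2q]$. If $q>\sqrt k$, then $\log(\lceil q\rceil/q)\le k^{-1/2}$. ∎

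## B Proof of Theorem 1

Put $N=k+q$ and
$$y=2(1-\varepsilon)\operatorname{arsinh}\sqrt{k/q},\qquad T=\frac4\pi(1+\varepsilon)L,\qquad\vartheta=\frac yT=\frac{1-\varepsilon}{1+\varepsilon}\vartheta_{k,q},\qquad h=\tan\vartheta.$$
Then $\pi/4-\vartheta\ge\varepsilon$. By Lemma 1(i), $(1-\varepsilon)h\ge(1-\varepsilon)^5\psi_{k,q}\ge a$.

**Step 1: Construction of the priors.** The function
$$X(\xi)=\frac{h^2+\tanh^2\xi}{1+h^2\tanh^2\xi}$$
is analytic on the strip $|\operatorname{Im}\xi|\le\pi/4$. It is bounded by one there, because $|\tanh\xi|\le1$. It vanishes at $\pm\mathrm i\vartheta$ and maps $\mathbb R$ into $[h^2,1)$. For $l\in\mathbb Z$, let
$$x_l=X(\pi l/T),\qquad c_l=\frac{2y\tanh(y/2)}{\pi^2l^2+y^2}.$$
The partial fraction expansions of $\coth$ and $\tanh$ give $\sum_{l\text{ even}}c_l=1$ and $\sum_{l\text{ odd}}c_l=\tanh^2(y/2)$. Hence
$$\mu_1=\sum_{l\text{ even}}c_l\delta_{x_l},\qquad\mu_0=\frac{\delta_0}{\cosh^2(y/2)}+\sum_{l\text{ odd}}c_l\delta_{x_l}$$
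are probability measures. Under prior $e\in\{0,1\}$, take
$$\Theta=(1-\varepsilon)\sum_{i=1}^N\sqrt{X_i}\,u_iv_i^\top .$$
Here the $X_i$ are i.i.d. with law $\mu_e$, and $(u_i)$ and $(v_i)$ are uniform orthonormal families, all independent. Let $\mathbf P_e$ be the law of $Y$. Under both priors, every nonzero singular value is at least $a$. Under prior 1, the rank is $N$.

**Step 2: The rank under prior 0.** Let $t=\operatorname{arsinh}\sqrt{k/q}$ and $\lambda=\sinh^2((1-\varepsilon)t)/\sinh^2t$. Then $\lambda\le1-\varepsilon$ and $\lambda\le e^{-2\varepsilon t}\le(q/k)^\varepsilon$. The rank is binomial with parameters $N$ and $\tanh^2(y/2)=\lambda k/(q+\lambda k)$. Its mean is
$$N\tanh^2(y/2)=k-\frac{(1-\lambda)kq}{q+\lambda k}\le k.\tag{5}$$
By Chebyshev's inequality, it exceeds $k$ with probability at most
$$\frac{\lambda}{(1-\lambda)^2}\Big(\frac1k+\frac1q\Big)\le2\varepsilon^{-2}k^{-\varepsilon}.\tag{6}$$

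**Step 3: All moments are close.** For $j\ge1$, put $D_j=\int x^j\,d(\mu_1-\mu_0)=\sum_l(-1)^lc_lx_l^j$. Integrate
$$\frac{X(\xi)^j}{(\xi^2+\vartheta^2)\sin T\xi}$$
around the rectangle bounded by $\operatorname{Im}\xi=\pm\pi/4$ and $\operatorname{Re}\xi=\pm(M+\frac12)\pi/T$, and let the integer $M$ tend to infinity.

The singularities at $\pm\mathrm i\vartheta$ are removable. The residues at the points $\pi l/T$ sum to $D_j/(2\vartheta\tanh(y/2))$. On the vertical sides $|\sin T\xi|\ge1$, so their contribution vanishes in the limit. On the horizontal sides,
$$|\sin T\xi|\ge\sinh(\pi T/4)\ge k^{1+\varepsilon},\qquad|\xi^2+\vartheta^2|\ge(\operatorname{Re}\xi)^2+\varepsilon^2.$$
It follows that
$$|D_j|\le\eta:=2\vartheta\tanh(y/2)\,\varepsilon^{-1}k^{-1-\varepsilon}.$$
By (5), $N\vartheta\tanh(y/2)\le k\vartheta\coth(y/2)\le k(\vartheta+2/T)\le2k$. Thus
$$N\eta\le4\varepsilon^{-1}k^{-\varepsilon}.\tag{7}$$

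**Step 4: Control of the total variation distance.** We change the law of the $X_i$ from $\mu_0$ to $\mu_1$ one index at a time. At step $i$, condition on $(X_l,u_l,v_l)_{l\ne i}$. Then $u_i$ and $v_i$ are independent uniform unit vectors in known spaces, of dimensions
$$p'=p-N+1\ge(1-\varepsilon)p,\qquad n'=n-N+1\ge(1-\varepsilon)n.$$
The compression of $Y$ to these spaces follows a rank-one model. The remaining coordinates of $Y$ are independent of it and do not involve $X_i$.

Let $\Lambda_x$ be the likelihood ratio of this model given $X_i=x$, with respect to pure noise. With $(u',v')$ an independent copy of $(u,v)$,
$$\mathbb E_0[\Lambda_x\Lambda_{x'}]=\mathbb E\exp\Big(\frac{(1-\varepsilon)^2\sqrt{xx'}}{\sigma^2}\langle u,u'\rangle\langle v,v'\rangle\Big)=\sum_{j\ge0}e_j(xx')^j.$$
We have $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!/p'^j$, and similarly for $v$. Since $\sigma^4p'n'\ge(1-\varepsilon)^2$,
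$$0\le e_j\le\frac{((2j-1)!!)^2}{(2j)!}\cdot\frac{(1-\varepsilon)^{4j}}{(\sigma^4p'n')^j}\le(1-\varepsilon)^{2j}.$$
Hence
$$\mathbb E_0\Big(\int\Lambda_x\,d(\mu_1-\mu_0)\Big)^2=\sum_{j\ge1}e_jD_j^2\le\eta^2/\varepsilon .$$
Each step therefore costs at most $\eta/(2\sqrt\varepsilon)$ in total variation. By (7), $\|\mathbf P_0-\mathbf P_1\|_{TV}\le2\varepsilon^{-3/2}k^{-\varepsilon}$.

The sum of the two error probabilities is at least $1-\|\mathbf P_0-\mathbf P_1\|_{TV}$ minus the probability bounded in (6). This proves the theorem. ∎

## C Proofs of the upper bounds

### C.1 Proof of Proposition 1

We use the following bounds [10]. Let $Z$ be an $N\times d$ standard Gaussian matrix with $N\ge d$. Each of the inequalities
$$\|Z\|\le\sqrt N+\sqrt d+t,\qquad s_d(Z)\ge\sqrt N-\sqrt d-t$$
fails with probability at most $e^{-t^2/2}$.

Taking $t=\varepsilon^2\sqrt n/20$ gives $\|W\|^2\le\tau+1/\tau+2+\varepsilon^2/4$. Weyl's inequality then gives $\widehat k_O\le\operatorname{rank}\Theta$.

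For the other inequality, let $d=\lfloor\kappa n\rfloor\wedge\#\{i:s_i^2\ge R\}$, and assume $d\ge1$. The integer $J$, and then $\kappa$, are chosen below in terms of $\varepsilon$.

**Step 1: Band reduction.** Let the columns of $V_0$ be the first $d$ right singular vectors of $\Theta$. For $j=0,\dots,J$, form successively the polar decompositions
$$\Big(I-\sum_{i<j}U_iU_i^\top\Big)YV_j=U_jA_j,\qquad\Big(I-\sum_{i\le j}V_iV_i^\top\Big)Y^\top U_j=V_{j+1}B_j.$$
The $d\times d$ matrices $A_j$ and $B_j$ are almost surely positive definite. By construction, $U_j^\top YV_i$ equals $A_j$ if $i=j$, equals $B_j$ if $i=j+1$, and vanishes otherwise.

At each stage, the compression of $W$ to the orthogonal complements of the directions already queried is conditionally white noise. The two matrices being decomposed are thus conditionally of the form $M+\sigma Z$, with $p-jd$ and $n-(j+1)d$ rows respectively. For the very first one, $s_d(M)^2\ge R$.

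For such a matrix with $N$ rows, split $\mathbb R^N$ into a $d$-dimensional space containing the range of $M$ and its complement. With probability at least $1-2e^{-t^2/2}$,
$$s_d(M+\sigma Z)^2\ge\big(s_d(M)-\sigma(2\sqrt d+t)\big)_+^2+\sigma^2\big(\sqrt{N-d}-\sqrt d-t\big)_+^2 .$$
Take $t=\sqrt{\kappa n}$. With probability at least $1-4(J+1)e^{-\kappa n/2}$, we get $A_j\succeq a_jI$ and $B_j\succeq bI$ for all $j\le J$, where $\eta=C_J\sqrt\kappa$ and
$$a_0^2=1/\tau+R-\eta,\qquad a_j^2=1/\tau-\eta\quad(j\ge1),\qquad b^2=\tau(1-\eta).$$

**Step 2: A test subspace.** Let $\mathcal J$ be the infinite symmetric tridiagonal matrix with diagonal $(R-\tau,0,0,\dots)$ and off-diagonal $(\sqrt{1+\tau R},1,1,\dots)$. The vector
$$\big((1+\tau R)^{-1/2},\,R^{-1},\,R^{-2},\dots\big)$$
is an eigenvector, with eigenvalue $R+1/R\ge2+\varepsilon^2/2$. Let $c=(c_0,\dots,c_J,0,\dots)$ be its truncation. We choose $J$ so that $c^\top\mathcal Jc\ge(2+3\varepsilon^2/8)\|c\|^2$ for all $\tau\in(0,1]$.

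For a unit vector $\xi\in\mathbb R^d$, the vector $x=\sum_jc_jV_j\xi$ has norm $\|c\|$, and
$$\|Yx\|^2\ge\sum_{j=0}^J\|(c_jA_j+c_{j+1}B_j)\xi\|^2\ge\sum_{j=0}^J(c_ja_j+c_{j+1}b)^2\ge\Big(\tau+\frac1\tau-6\eta\Big)\|c\|^2+c^\top\mathcal Jc.$$
The last step uses $a_0b\ge(1-\eta)\sqrt{1+\tau R}$ and $a_jb\ge1-\eta$. Choose $\kappa$ so that $6\eta<\varepsilon^2/8$. The vectors $x$ span a $d$-dimensional space, so the min–max principle gives $\widehat k_O\ge d$. ∎

### C.2 Proof of Proposition 2

Constants may depend on $\varepsilon$, and from Step 2 on also on $\alpha$. Let $K'$ be a compact neighbourhood of $K$ in $\{|v|>1,\operatorname{Im}v>0\}$. On $K'$ we have $\operatorname{Im}z\ge1/C$ and $|z|\le C/\tau$, so $|g|\le C$. Moreover,
$$b_2=(v+1/v+\tau)b_1-g+\tau.$$
Thus $b_1$ and $b_2$ are affine in $g$, with coefficients bounded uniformly in $\tau$.

**Step 1: An equation for the mean resolvent.** Let $S=Y^\top Y$ and $G=(z-S)^{-1}$. Since $SG=zG-I$,
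$$\|G\|\le C,\qquad\|YG\|^2\le C/\tau,\qquad\|GSG\|\le C/\tau.$$
The gradient of $g$ with respect to $Y$ is $2YG^2/n$. The Gaussian Poincaré inequality and $\sigma^2=\tau/n$ give
$$\mathbb E|g-\bar g|^2\le C/n^2,\qquad\text{where }\bar g=\mathbb Eg.\tag{8}$$
Let $\bar b_1,\bar b_2,\bar w,\bar m$ be the quantities in (1) with $\bar g$ in place of $g$.

We have $\partial G_{lj}/\partial Y_{ai}=G_{li}(YG)_{aj}+(YG)_{al}G_{ij}$. Gaussian integration by parts yields
$$\mathbb E[WG]=\sigma^2\mathbb E\big[(\operatorname{tr}G)YG+YG^2\big],\qquad\mathbb E[W^\top YG]=\sigma^2\mathbb E\big[(p+\operatorname{tr}SG)G+GSG\big].$$
Substitute these into $YG=\Theta G+WG$ and $zG-I=\Theta^\top YG+W^\top YG$. Using $\operatorname{tr}SG=n(zg-1)$, we get
$$\mathbb E[b_1YG]=\Theta\,\mathbb EG+\sigma^2\mathbb E[YG^2],\qquad\mathbb E[b_2G]=I+\Theta^\top\mathbb E[YG]+\sigma^2\mathbb E[GSG].$$
Now apply (8) and the norm bounds, noting that $b_1-\bar b_1=-\tau(g-\bar g)$. This gives
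$$\bar b_1\mathbb E[YG]=\Theta\,\mathbb EG+E_1,\qquad\bar b_2\,\mathbb EG=I+\Theta^\top\mathbb E[YG]+E_2,$$
with $\|E_1\|+\|E_2\|\le C/n$. Eliminating $\mathbb E[YG]$,
$$(\bar w-\Theta^\top\Theta)\,\mathbb EG=\bar b_1(I+E_2)+\Theta^\top E_1 .$$

Let $\mathcal D=\{|w|\le2,\ \operatorname{Im}w\ge\delta/2\}$. If $\bar w\in\mathcal D$, then $(\bar w-\Theta^\top\Theta)^{-1}$ and $(\bar w-\Theta^\top\Theta)^{-1}\Theta^\top$ have norm at most $C$, whatever $\Theta$ is. Solving for $\mathbb EG$ and taking the trace gives
$$\Big|n\bar g-\bar b_1\sum_{i=1}^n\frac1{\bar w-s_i^2}\Big|\le C.$$
Multiplying by $\bar b_2$, we obtain
$$|\bar m-m_{\nu_\Theta}(\bar w)|\le C\qquad\text{whenever }\bar w\in\mathcal D.\tag{9}$$

**Step 2: The true spectrum is feasible.** The function $g-\bar g$ is analytic in $v$. The mean value inequality and (8) on $K'$ give $\mathbb E\sup_K|g-\bar g|^2\le C/n^2$. So, with probability at least $1-\alpha/4$, we have $|\widehat w-\bar w|\le C/n$ and $|\widehat m-\bar m|\le C$ throughout $K$.

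On this event and for large $n$, $\widehat w(v)\in\Gamma$ implies $\bar w\in\mathcal D$. The function $m_{\nu_\Theta}$ is $Cn$-Lipschitz on the convex set $\mathcal D$. By (9), $\nu_\Theta$ satisfies (2) if $u$ is a large enough constant.

**Step 3: The arc is covered.** Let $g_W$ be the value of $g$ when $Y=W$. The Marchenko–Pastur law [17], for $\tau\to\tau_0>0$, and the semicircle law [1], for $\tau\to0$, state in our parametrization that
$$\sup_{v\in K}\Big|g_W-\frac1{v+\tau}\Big|\to0\quad\text{in probability as }n\to\infty.$$
By a subsequence argument, this is uniform in $p\ge n$.

If $\operatorname{rank}\Theta\le\kappa n$, the resolvents for $Y$ and $W$ differ by a matrix of rank at most $2\kappa n$. Hence $|g-g_W|\le4\kappa/\operatorname{Im}z$.

Substituting $g=1/(v+\tau)$ in (1) gives $\widehat w=v$. So, for $\kappa=\kappa(\varepsilon)$ small and $n$ large, $\sup_K|\widehat w(v)-v|<\delta/2$ with probability at least $1-\alpha/4$. Rouché's theorem, on the disc of radius $\delta/2$ around each point of $\Gamma$, then gives $\Gamma\subset\widehat w(K)$. With Step 2, this proves (a).

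**Step 4: Comparison of two feasible spectra.** We use the following deterministic result, proved below.

**Lemma 2.** *Let $u'\ge1$ and $k\ge C(\varepsilon,u')$. Let $\nu,\nu'$ be finite positive measures on $[0,\infty]$, where $\nu'$ has mass at most $k$. Assume that $|m_\nu-m_{\nu'}|\le u'$ on $\{|w|=1,\ |\operatorname{Im}w|\ge\delta\}$. Then, with $T=\frac4\pi(1-2\varepsilon)L$, every $h\in(0,1-\varepsilon]$ satisfies*
$$\int\Big(1\wedge\frac x{h^2}\Big)\nu(dx)-k\le\frac{(1+\varepsilon)k}{\sinh^2\big(\frac T2\arctan h\big)}.$$

Work on the event of Step 2, and suppose $\widehat k_B\le k$. Then $\Gamma\subset\widehat w(K)$, and some $\nu'$ of mass at most $k$ satisfies (2). Hence $|m_{\nu_\Theta}-m_{\nu'}|\le2u$ on $\Gamma$ and on its complex conjugate.

Rescale both measures by $x\mapsto x/R$, and apply Lemma 2 with $h=(1-\varepsilon)a/\sqrt R$. Its left side is at least $Q$. By concavity of $\operatorname{arsinh}$,
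$$\arctan h\le\frac2T\operatorname{arsinh}\sqrt{(1+\varepsilon)k/Q}\le\frac{\sqrt{1+\varepsilon}}{1-2\varepsilon}\,\vartheta_{k,Q}.$$
Lemma 1(i) then gives
$$a\le\frac{(1+\varepsilon)^{3/2}}{(1-\varepsilon)(1-2\varepsilon)^2}\,\psi_{k,Q}\le(1+11\varepsilon)\psi_{k,Q},$$
which is (b). ∎

*Proof of Lemma 2.* Put $\ell=\lceil\varepsilon L\rceil+1$ and $y=T\arctan h$. Define
$$F(w)=\cos\Big(T\operatorname{artanh}\sqrt{\frac{w-h^2}{1-h^2w}}\Big),\qquad f(w)=(1-w^2)^\ell F(w).$$
The expression for $F$ is even in the square root, so $F$ is analytic in the unit disc. Since $\operatorname{artanh}$ maps the disc onto the strip $|\operatorname{Im}\xi|<\pi/4$, we have $|F|\le e^{(1-2\varepsilon)L}$. The function $f$ is continuous on the closed disc, with $f(1)=0$ and $f(0)=\cosh y$.

Define $\chi(x)=f(0)-f(x)$ on $[0,1]$, and $\chi(x)=f(0)$ on $(1,\infty]$. We claim that
$$2\sinh^2(y/2)\Big(1\wedge\frac x{h^2}\Big)\le\chi(x)\le2\cosh^2(y/2).\tag{10}$$
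For $x\ge h^2$, this holds because $|f|\le1$ on $[h^2,1]$. For $x<h^2$, define $\phi\in(0,\arctan h]$ by $\tan^2\phi=(h^2-x)/(1-h^2x)$. Then
$$0\le f(x)\le F(x)=1+2\sinh^2(T\phi/2),\qquad h^2-x=\frac{1-h^4}{\cot^2\phi-h^2}.$$
For large $k$ we have $T\ge24/\varepsilon$. Lemma 1(ii) then shows that $(F(x)-1)/(h^2-x)$ is largest at $x=0$. So $F(x)-1\le(1-x/h^2)(\cosh y-1)$, which proves (10).

By Cauchy's formula,
$$\chi(x)=-\frac1{2\pi}\int_0^{2\pi}f(e^{\mathrm i\phi})\frac{x}{e^{\mathrm i\phi}-x}\,d\phi\qquad\text{for }x\in[0,\infty],$$
the case $x=1$ following by dominated convergence. Therefore
$$\Big|\int\chi\,d(\nu-\nu')\Big|\le\sup_{|w|=1,\ w\ne\pm1}|f(w)|\,|m_\nu(w)-m_{\nu'}(w)|.\tag{11}$$
Where $|\operatorname{Im}w|\ge\delta$, the product is at most $2^\ell e^{(1-2\varepsilon)L}u'\le4u'e^{(1-\varepsilon)L}$.

For the remaining arcs, first note that, when $k\ge u'$,
$$\int(1\wedge x)\,d\nu\le\int\frac{x+x^2}{1+x^2}\,d\nu=-\operatorname{Re}m_\nu(\mathrm i)-\operatorname{Im}m_\nu(\mathrm i)\le\sqrt2(k+u')\le3k.$$
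On the unit circle, $|x/(w-x)|\le(1\wedge x)/|\operatorname{Im}w|$ and $|1-w^2|=2|\operatorname{Im}w|$. Also, $(2\delta)^{\ell-1}\le e^{-L}\le1/(4k)$. So, where $|\operatorname{Im}w|<\delta$, the product in (11) is at most
$$8k(2\delta)^{\ell-1}e^{(1-2\varepsilon)L}\le2e^{(1-2\varepsilon)L}.$$

Thus (11) is at most $4u'(6k)^{1-\varepsilon}$, which is at most $2\varepsilon k$ for large $k$. With (10), this gives
$$\sinh^2(y/2)\int\Big(1\wedge\frac x{h^2}\Big)d\nu\le k\cosh^2(y/2)+\varepsilon k.$$
Subtracting $k\sinh^2(y/2)$ concludes the proof. ∎

### C.3 Proof of Theorem 2

For large $n$, the conclusions of Propositions 1 and 2 hold together with probability at least $1-\alpha$. If $\operatorname{rank}\Theta\le\kappa n$, both statistics are at most the rank. Otherwise, $\widehat k\le k_{\max}\le\operatorname{rank}\Theta$.

Let $\widehat k\vee C\le k<k_{\max}$. Then $\widehat k_O\le k$ and $\widehat k_B\le k$. Proposition 1 gives $s_{k+1}<\sqrt R$, so Proposition 2(b) applies to every $a\in(0,s_{k+1}]$.

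If $s_{k+q}>0$, take $a=s_{k+q}$. Then $Q\ge q$, which gives (3).

For (4), we may assume $s_{k+1}>0$ and take $a=s_{k+1}$. Then $Q=\sum_{i>k}s_i^2/a^2\in[1,\Delta]$. If $r\ge2$,
$$d_r(\Theta,\mathbb B[k])\le aQ^{1/r}\le(1+11\varepsilon)\Psi_r[k,\Delta].$$
If $r<2$, combine this bound for $r=2$ with Hölder's inequality $d_r\le\Delta^{1/r-1/2}d_2$. This suffices because $\Psi_2[k,\Delta]=\sqrt\Delta\,\psi_{k,\Delta}$ by Lemma 1(iii). ∎

## D Proofs of the corollaries

*Proof of Corollary 1.* Theorem 2 with $\alpha=\gamma/2$ gives both upper bounds, since $\varepsilon$ is arbitrary. Theorem 1 gives the lower bound in (i). It also gives
$$\rho^*_{\gamma,r}[k,\Delta]\ge(1-o(1))\,q^{1/r}\psi_{k,q}$$
along any sequence of integers $q\le\Delta$ with $q=o(n)$. By Lemma 1(iii), real values of $q$ may be rounded up. This proves (ii) when $\Delta=o(n)$.

Now let $r\ge2$, and put $q_n=\sqrt{kn}=o(n)$. Uniformly over $q\ge q_n$, we have $\psi_{k,q}\sim\frac\pi{2L}\sqrt{k/q}$. Restricting the maximum in $\Psi_r$ to $q\le q_n$ therefore changes it by a factor $1+o(1)$. This proves (ii) for all $\Delta$. ∎

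*Proof of Corollary 2.* We may assume $0<\beta<1$.

(i) Work on the event of Theorem 2, and put $j=\widehat k\vee\lceil C\rceil\le k$. Suppose that $\operatorname{rank}\Theta-\widehat k>k^\beta$. For large $k$, we then have $q:=\operatorname{rank}\Theta-j\ge k^\beta/2$. By (3) and Lemma 1(iii),
$$a\le s_{j+q}\le(1+11\varepsilon)\,\psi_{k,k^\beta/2}\longrightarrow(1+11\varepsilon)\tan\frac{\pi(1-\beta)}4.$$
The limit is less than $a$ for small $\varepsilon$, a contradiction.

(ii) Put $j=\lfloor k/2\rfloor$ and $q=\lceil2k^\beta\rceil$. For small $\varepsilon$ and large $k$, we have $j+q\le k$ and $(1-5\varepsilon)\psi_{j,q}\ge a$. Apply Theorem 1, with parameters $(j,q)$, to the test $\mathbf 1\{\widetilde k>j+q/2\}$. Either kind of error forces $|\widetilde k-\operatorname{rank}\Theta|\ge k^\beta$. ∎

## E Proof of Theorem 3

Fix a matrix $\Theta$ with $k+q$ nonzero singular values, all equal to $a$. Let $W'$ be an independent copy of $W$.

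**Step 1: The two spectra interlace.** For $t\in[0,\kappa_1]$, let
$$\nu_t=(1-t)\delta_0+\tfrac t2(\delta_a+\delta_{-a}),$$
and let $\mu_t$ be its free convolution with the standard semicircle law. By [11], the symmetrized singular value distributions of $Y$ and $W'$ converge in probability to $\mu_{\kappa_1}$ and $\mu_0$. By [4], the Cauchy transform of $\mu_t$ at $z$, for $\operatorname{Im}z>0$, is $z-\omega$. Here $\omega$ is the unique solution in the upper half-plane of
$$z=\omega+\int\frac{\nu_t(dx)}{\omega-x}.$$

Taking imaginary parts gives $\int|\omega-x|^{-2}\nu_t(dx)<1$. This has three consequences:

- $|\omega|^2>1-t>a^2$;
- $|z-\omega|\le1$, so $\mu_t$ has a bounded density;
- $\omega$ is smooth in $(t,z)$, by the implicit function theorem.

We also have
$$\int\log(z-x)\,\mu_t(dx)=\int\log(\omega-x)\,\nu_t(dx)+\tfrac12(z-\omega)^2.$$
Indeed, the right side is stationary in $\omega$, so the two sides have the same derivative in $z$. Both are $\log z+o(1)$ at infinity.

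By stationarity again, the derivative of the right side in $t$ is $\frac12\log(1-a^2/\omega^2)$. Its imaginary part is at most $\frac12\arcsin(a^2/(1-\kappa_1))$ in absolute value. Integrating in $t$ and letting $z$ tend to a real point $s$, we obtain
$$\sup_s\,2\big|\mu_{\kappa_1}((s,\infty))-\mu_0((s,\infty))\big|\le\frac{\kappa_1}\pi\arcsin\frac{a^2}{1-\kappa_1}<\kappa_0 .$$

The limits have continuous distribution functions, so the empirical distribution functions converge uniformly. With probability $1-o(1)$, the numbers of singular values of $Y$ and $W'$ above $s$ thus differ by at most $k$, for all $s\ge0$. On this event,
$$s_{i+k}(Y)\le s_i(W')\quad\text{and}\quad s_{i+k}(W')\le s_i(Y)\qquad\text{for }1\le i\le n-k.\tag{12}$$

**Step 2: Interlacing gives a perturbation of rank $k$.** This fact is due to Thompson [22], and we include a proof. Let $\lambda_i=s_{i+k}(Y)\vee s_{i+k}(W')$. By (12), we have $s_i(A)\ge\lambda_i\ge s_{i+k}(A)$ for both $A=Y$ and $A=W'$.

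The converse of Cauchy's interlacing theorem [13] states that these inequalities suffice for $A^\top A$ to have a compression with eigenvalues $\lambda_i^2$. So there are $n\times(n-k)$ matrices $V,V'$ with orthonormal columns such that
$$(YV)^\top YV=(W'V')^\top W'V'=\operatorname{diag}(\lambda_i^2).$$
Choose orthogonal matrices $O_1,O_2$ with $YV=O_1W'V'$ and $O_2V=V'$. Then $Y-O_1W'O_2$ vanishes on the range of $V$, so it has rank at most $k$.

**Step 3: Conclusion.** Let $O,O'$ be independent Haar orthogonal matrices. Given $(Y,W')$ satisfying (12), the test accepts $OYO'$ whenever $S(OO_1W'O_2O')\le t$. By Haar invariance, this event has the same conditional probability as $\{S(OW'O')\le t\}$.

Since $OW'O'$ has the law of $W$, the test accepts $OYO'$ with probability at least $1-\alpha-o(1)$. Given $(O,O')$, the matrix $OYO'$ has law $\mathbb P_{O\Theta O'}$. Hence, for some rotation of $\Theta$, the rejection probability is at most $\alpha+o(1)$. ∎
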